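# SMC WITH ADAPTIVE RESAMPLING: A SHORT PROOF OF THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo (SMC) algorithms usually resample only when a criterion, such as the effective sample size, crosses a threshold. Arnaud and Le Gland stated a central limit theorem for this procedure, with explicit variances for the normalizing constant and for the normalized distribution. This paper proves it in their setting of bounded nonnegative weights and multinomial resampling, by one induction based on a variance identity and a Taylor expansion. No separate law of large numbers, coupling, concentration inequality or martingale limit theorem is needed. One assumption is added to the printed statement, which is false without some such condition: the limiting distributions must avoid the boundary of the resampling region. For the effective sample size rule, this excludes finitely many thresholds, exactly those for which the actual resampling times fail to converge to the times appearing in the variance formula.

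## 1. INTRODUCTION

Fix a measurable space $E$, a time horizon $n$, and

- a probability distribution $p_0(dx)$ and Markov kernels $P_k(x,dx')$,
- bounded nonnegative measurable functions $W_0(x)$ and $W_k(x,x')$,

for $k=1,\cdots,n$. With $R_k(x,dx')=W_k(x,x')\,P_k(x,dx')$, these data define the Feynman–Kac distributions

$$\gamma_0(dx)=W_0(x)\,p_0(dx)\,,\qquad \gamma_k=\gamma_{k-1}\,R_k\,,\qquad \mu_k=\frac{\gamma_k}{\langle\gamma_k,1\rangle}\,.$$

It is assumed throughout that $\langle\gamma_n,1\rangle>0$, so that every $\mu_k$ is defined. Products of kernels are written $R_{k:n}=R_k\cdots R_n$, and an empty product is the identity.

An SMC algorithm approximates these distributions with $N$ particles, which move according to $P_k$ and collect the factors $W_k$ in their weights. In the adaptive version, the particles are resampled when their weights become too uneven, so the resampling times are random. The central limit theorem (CLT) for this algorithm is stated without proof in [1, Theorem 4.1]. Published proofs of such results follow two routes.

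- Douc and Moulines [2] carry several properties of a weighted sample through separate mutation and selection steps: consistency, asymptotic normality, convergence of the squared weights and negligibility of each weight. They rely on limit theorems for triangular arrays of martingale increments.
- Del Moral, Doucet and Jasra [3] study a second algorithm, with deterministic resampling times, as a particle system on a space of excursions. They couple it with the adaptive algorithm by means of concentration inequalities. A reduction to deterministic times is also used in [4, 5].

These works also obtain results not sought here, on unbounded functions, other resampling schemes, exponential bounds and variance estimation.

The proof below shows that a single property is enough, namely the CLT for the *unnormalized* empirical distribution of the (position, weight) pairs. At time $k-1$, this property already gives the limit of the next resampling decision and the limit of the next conditional variance. One identity covers both possible decisions and produces the variance formula directly.

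The ingredients are known. Treating the weight as part of the state comes from [1, 6], and the use of unnormalized distributions from [7, Chapter 9]. Inductive proofs of the CLT are due to Chopin [8] and Künsch [9]. The characteristic function step is closest to that of Beskos, Jasra, Kantas and Thiery [10, Theorem 4.2], who resample at every step, prove a law of large numbers first, and leave adaptive resampling aside [10, Remark 2.1].

Sections 2 to 4 contain the whole proof, under the boundary condition (H) below. Section 5, which the proof does not use, shows why a condition has to be added to the statement in [1].

## 2. ADAPTIVE MODEL ON THE PRODUCT SPACE

A *test function* is a measurable function on $E\times[0,\infty)$ that is bounded on $E\times[0,a]$ for every finite $a$. Let $e(v)=v$, so that $(\phi\otimes e)(x,v)=\phi(x)\,v$. A step without resampling and a step with resampling are described by the kernels

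$$P_k^{\rm imp}F(x,v)=\int_E F(x',v\,W_k(x,x'))\,P_k(x,dx')\,,$$

and

$$R_k^{\rm red}F(x,v)=v\int_E F(x',W_k(x,x'))\,P_k(x,dx')\,,$$

respectively. Both map test functions to test functions. All the weights that occur below are at most $K=\prod_{k=0}^n\max(1,\sup W_k)$. Let $\mathcal P$ be the set of probability distributions carried by $E\times[0,K]$, and let the resampling region $D$ be a measurable subset of $\mathcal P$.

Starting from $\gamma_0^{\rm e}(dx,dv)=p_0(dx)\,\delta_{W_0(x)}(dv)$, define

$$\gamma_k^{\rm e}=\gamma_{k-1}^{\rm e}\,Q_k\,,\qquad Q_k=\begin{cases}P_k^{\rm imp}\,,&\text{if }\mu_{k-1}^{\rm e}\notin D,\\ R_k^{\rm red}\,,&\text{if }\mu_{k-1}^{\rm e}\in D,\end{cases}$$

where $\mu_k^{\rm e}=\gamma_k^{\rm e}/\Gamma_k$ and $\Gamma_k=\langle\gamma_k^{\rm e},1\rangle$. The kernels $Q_k$ are deterministic, and so are the sets

$$\mathbb T=\{0\le t<n\,:\,\mu_t^{\rm e}\in D\}\qquad\text{and}\qquad\mathbb T^+=\mathbb T\cup\{n\}\,.$$

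Substituting $F=\phi\otimes e$ in either kernel gives

$$Q_k(\phi\otimes e)=(R_k\,\phi)\otimes e\,,\qquad\text{hence}\qquad\langle\gamma_k^{\rm e},\phi\otimes e\rangle=\langle\gamma_k,\phi\rangle\,,\tag{1}$$

by induction. In particular $\Gamma_k>0$, so the recursion is well defined. Finally, set

$$\langle\mu_k^{(2)},\phi\rangle=\frac{\langle\mu_k^{\rm e},\phi\otimes e^2\rangle}{\langle\mu_k^{\rm e},1\otimes e^2\rangle}\qquad\text{and}\qquad c_k=\frac{\langle\mu_k^{\rm e},1\otimes e^2\rangle}{\langle\mu_k^{\rm e},1\otimes e\rangle^2}\,.\tag{2}$$

**Condition (H).** For each $k<n$, the distribution $\mu_k^{\rm e}$ is not on the boundary of $D$, in the following sense. There are test functions $F_1,\cdots,F_r$ and $\varepsilon>0$ such that $1_D(\mu)=1_D(\mu_k^{\rm e})$ for every $\mu\in\mathcal P$ with $\max_l|\langle\mu-\mu_k^{\rm e},F_l\rangle|<\varepsilon$.

**Example 2.1.** The effective sample size rule with threshold $c\ge1$ corresponds to

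$$D=\{\mu\in\mathcal P\,:\,\langle\mu,1\otimes e^2\rangle\ge c\,\langle\mu,1\otimes e\rangle^2\}\,.$$

If $c\notin\{c_0,\cdots,c_{n-1}\}$, then (H) holds by continuity, with the test functions $1\otimes e$ and $1\otimes e^2$. It also holds if $c=1$, since then $D=\mathcal P$.

## 3. PARTICLE APPROXIMATION

The algorithm carries $N$ pairs $(\xi_k^j,v_k^j)$ and a scalar $\Gamma_k^N$, which define

$$\mu_k^{{\rm e},N}=\frac1N\sum_{j=1}^N\delta_{(\xi_k^j,\,v_k^j)}\qquad\text{and}\qquad\gamma_k^{{\rm e},N}=\Gamma_k^N\,\mu_k^{{\rm e},N}\,.$$

Initially the pairs are i.i.d. with distribution $\mu_0^{\rm e}$, and $\Gamma_0^N=1$. Given the past, the pairs at time $k$ are drawn independently as follows.

- If $\mu_{k-1}^{{\rm e},N}\notin D$, then
$$\xi_k^j\sim P_k(\xi_{k-1}^j,dx')\,,\qquad v_k^j=v_{k-1}^j\,W_k(\xi_{k-1}^j,\xi_k^j)\,,\qquad\Gamma_k^N=\Gamma_{k-1}^N\,.$$
- If $\mu_{k-1}^{{\rm e},N}\in D$, then particle $j$ picks an index $\tau$ with probability proportional to $v_{k-1}^\tau$, and
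$$\xi_k^j\sim P_k(\xi_{k-1}^\tau,dx')\,,\qquad v_k^j=W_k(\xi_{k-1}^\tau,\xi_k^j)\,,\qquad\Gamma_k^N=\Gamma_{k-1}^N\,\langle\mu_{k-1}^{{\rm e},N},1\otimes e\rangle\,.$$

If all the weights vanish in the second case, take $\tau$ uniform. The choice is immaterial, since then $\Gamma_k^N=0$. The draws are independent, as specified in [1], so resampling is multinomial. Schemes with dependent draws have different variances in general [8].

The estimators are

$$\langle\gamma_n^N,\phi\rangle=\langle\gamma_n^{{\rm e},N},\phi\otimes e\rangle\qquad\text{and}\qquad\mu_n^N=\frac{\gamma_n^N}{\langle\gamma_n^N,1\rangle}\,,$$

with $\mu_n^N=p_0$, say, if the denominator vanishes. Let $\mathbb T^N=\{0\le t<n:\mu_t^{{\rm e},N}\in D\}$ be the set of actual resampling times. Let

$$A_k=\{1_D(\mu_k^{{\rm e},N})=1_D(\mu_k^{\rm e})\}$$

be the event that the algorithm and the model take the same decision at time $k$, so that $\{\mathbb T^N=\mathbb T\}=A_0\cap\cdots\cap A_{n-1}$.

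For a finite nonnegative measure $\gamma$ on $E\times[0,K]$, introduce the unnormalized variance

$$\Lambda(\gamma,F)=\langle\gamma,1\rangle\,\langle\gamma,F^2\rangle-\langle\gamma,F\rangle^2\ \ge0\,.$$

Write $\mathbb E'$ and ${\rm var}'$ for the mean and variance given the particles up to time $k-1$.

**Lemma 3.1.** *Let $1\le k\le n$, let $F$ be a test function, and set $Y_j=\Gamma_k^N\,F(\xi_k^j,v_k^j)$ and $\gamma=\gamma_{k-1}^{{\rm e},N}$. On the event $A_{k-1}$,*

$$\frac1N\sum_{j=1}^N\mathbb E'\,Y_j=\langle\gamma,Q_kF\rangle\,,\tag{3}$$

*and*

$$\frac1N\sum_{j=1}^N{\rm var}'\,Y_j=\Lambda(\gamma\,Q_k,F)-1_{(k-1\notin\mathbb T)}\,\Lambda(\gamma,Q_kF)\,.\tag{4}$$

*Proof.* By the definition of the algorithm, on $A_{k-1}$,

$$\mathbb E'\,Y_j=\begin{cases}\langle\gamma,1\rangle\;Q_kF(\xi_{k-1}^j,v_{k-1}^j)\,,&\text{if }k-1\notin\mathbb T,\\ \langle\gamma,Q_kF\rangle\,,&\text{if }k-1\in\mathbb T.\end{cases}$$

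Averaging these values gives (3), and averaging their squares gives

$$\frac1N\sum_{j=1}^N(\mathbb E'\,Y_j)^2=\langle\gamma,Q_kF\rangle^2+1_{(k-1\notin\mathbb T)}\,\Lambda(\gamma,Q_kF)\,.$$

Since $\Gamma_k^N$ is known at time $k-1$, applying (3) to $F^2$ and to $1$ gives

$$\frac1N\sum_{j=1}^N\mathbb E'\,[Y_j^2]=\Gamma_k^N\,\langle\gamma\,Q_k,F^2\rangle=\langle\gamma\,Q_k,1\rangle\,\langle\gamma\,Q_k,F^2\rangle\,.$$

The difference of the last two displays is (4). ∎

Identity (4) is the law of total variance. Every step creates one variance term, and a step without resampling cancels the term created just before. This is why only the times in $\mathbb T^+$ appear in the limit.

## 4. CENTRAL LIMIT THEOREM

**Theorem 4.1.** *Consider the algorithm of Section 3, with bounded nonnegative weights and $\langle\gamma_n,1\rangle>0$. Condition* (H) *implies*

$$\mathbb P(\mathbb T^N=\mathbb T)\longrightarrow1\qquad\text{as }N\uparrow\infty\,.\tag{5}$$

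*Whenever (5) holds, and in particular under* (H), *for every bounded measurable function $\phi$,*

$$\sqrt N\,\Big[\frac{\langle\gamma_n^N,1\rangle}{\langle\gamma_n,1\rangle}-1\Big]\Longrightarrow\mathcal N(0,V_n)\qquad\text{and}\qquad\sqrt N\,\langle\mu_n^N-\mu_n,\phi\rangle\Longrightarrow\mathcal N(0,v_n(\phi))\,,$$

*where*

$$V_n=\sum_{t\in\mathbb T^+}\Big[\frac{\langle\mu_t^{(2)},|R_{t+1:n}\,1|^2\rangle}{\langle\mu_t,R_{t+1:n}\,1\rangle^2}\,c_t-1\Big]\,,$$

*and*

$$v_n(\phi)=\sum_{t\in\mathbb T^+}\frac{\langle\mu_t^{(2)},|R_{t+1:n}\,(\phi-\langle\mu_n,\phi\rangle)|^2\rangle}{\langle\mu_t,R_{t+1:n}\,1\rangle^2}\,c_t\,.$$

*Proof.* Assume (H) or (5). The claim, proved by induction on $k$, is that for every test function $F$,

$$Z_k^N(F)=\sqrt N\,\langle\gamma_k^{{\rm e},N}-\gamma_k^{\rm e},F\rangle\Longrightarrow\mathcal N(0,\sigma_k^2(F))\,,\tag{6}$$

where

$$\sigma_k^2(F)=\Lambda(\gamma_k^{\rm e},F)+\sum_{t\in\mathbb T,\ t<k}\Lambda(\gamma_t^{\rm e},Q_{t+1:k}F)\,.$$

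For $k=0$ this is the CLT for bounded i.i.d. variables.

*Induction step.* Assume (6) at time $k-1$. Dividing by $\sqrt N$ shows that $\langle\gamma_{k-1}^{{\rm e},N},G\rangle\to\langle\gamma_{k-1}^{\rm e},G\rangle$ in probability for every test function $G$. Since $\Gamma_{k-1}>0$, the same is true of the normalized distributions. Hence $\mathbb P(A_{k-1})\to1$ under (H), while under (5) this is given.

Fix $F$, and let $s_N^2$ be the left side of (4). The right side of (4) is a polynomial in finitely many integrals $\langle\gamma_{k-1}^{{\rm e},N},G\rangle$. Therefore $s_N^2$ converges in probability to

$$s^2=\Lambda(\gamma_k^{\rm e},F)-1_{(k-1\notin\mathbb T)}\,\Lambda(\gamma_{k-1}^{\rm e},Q_kF)=\sigma_k^2(F)-\sigma_{k-1}^2(Q_kF)\,.$$

By (3), on $A_{k-1}$,

$$Z_k^N(F)=Z_{k-1}^N(Q_kF)+\frac1{\sqrt N}\sum_{j=1}^N(Y_j-\mathbb E'\,Y_j)\,.$$

The $Y_j$ are conditionally independent. They are bounded by a constant that does not depend on $N$, because $v_k^j\le K$ and $\Gamma_k^N\le K^n$. For fixed real $u$, Taylor's formula shows that

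$$\mathbb E'\exp\Big\{\frac{iu}{\sqrt N}\,(Y_j-\mathbb E'\,Y_j)\Big\}\qquad\text{and}\qquad\exp\Big\{-\frac{u^2}{2N}\,{\rm var}'\,Y_j\Big\}$$

both equal $1-\frac{u^2}{2N}\,{\rm var}'\,Y_j+O(N^{-3/2})$, with a deterministic constant. Both have modulus at most one, so their products over $j$ differ by $O(N^{-1/2})$. Thus, on $A_{k-1}$,

$$\mathbb E'\,e^{iuZ_k^N(F)}=e^{iuZ_{k-1}^N(Q_kF)}\;e^{-u^2s_N^2/2}+O(N^{-1/2})\,.$$

Take expectations. Since $\mathbb P(A_{k-1})\to1$ and $s_N^2\to s^2$ in probability, bounded convergence and the induction hypothesis give

$$\mathbb E\,e^{iuZ_k^N(F)}\longrightarrow e^{-u^2\sigma_{k-1}^2(Q_kF)/2}\;e^{-u^2s^2/2}=e^{-u^2\sigma_k^2(F)/2}\,.$$

This proves (6), by Lévy's continuity theorem. The induction has also shown that $\mathbb P(A_k)\to1$ for every $k<n$, which is (5).

*The two variances.* By (1), $Q_{t+1:n}(\phi\otimes e)=h\otimes e$ with $h=R_{t+1:n}\,\phi$. By (1) and (2),

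$$\Lambda(\gamma_t^{\rm e},h\otimes e)=\langle\gamma_t,1\rangle^2\,\langle\mu_t^{(2)},h^2\rangle\,c_t-\langle\gamma_n,\phi\rangle^2\,.$$

Since $\langle\gamma_n,1\rangle=\langle\gamma_t,1\rangle\,\langle\mu_t,R_{t+1:n}\,1\rangle$, it follows that

$$\frac{\sigma_n^2(\phi\otimes e)}{\langle\gamma_n,1\rangle^2}=\sum_{t\in\mathbb T^+}\Big[\frac{\langle\mu_t^{(2)},|R_{t+1:n}\,\phi|^2\rangle}{\langle\mu_t,R_{t+1:n}\,1\rangle^2}\,c_t-\langle\mu_n,\phi\rangle^2\Big]\,.\tag{7}$$

Taking $\phi=1$ gives the first limit. For the second, let $\bar\phi=\phi-\langle\mu_n,\phi\rangle$. Then

$$\sqrt N\,\langle\mu_n^N-\mu_n,\phi\rangle=\frac{Z_n^N(\bar\phi\otimes e)}{\langle\gamma_n^N,1\rangle}$$

whenever the denominator is positive. The denominator converges in probability to $\langle\gamma_n,1\rangle>0$, so Slutsky's lemma and (7), applied to $\bar\phi$, complete the proof. ∎

## 5. CRITICAL THRESHOLDS

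The statement in [1] puts no restriction on the threshold. The case where the threshold equals a limiting value of the criterion is known to be delicate: it is avoided in [2], as noted in [3, Section 6.4], and it is removed in [3] by randomizing the threshold. The next example shows that the conclusion can be false in this case.

**Example 5.1.** Take $n=1$, $E=\{1,3\}$ and

$$p_0=\tfrac34\,\delta_1+\tfrac14\,\delta_3\,,\qquad W_0(x)=x\,,\qquad P_1(x,dx')=\delta_x(dx')\,,\qquad W_1(x,x')=x'\,.$$

Use the rule of Example 2.1 with $c=4/3$. For $X\sim p_0$, the moments are $\mathbb EX=3/2$, $\mathbb EX^2=3$ and $\mathbb EX^4=21$. Hence $c_0=c$, $\mathbb T=\{0\}$, $c_1=5/4$ and

$$V_1=\big(\tfrac{21}9-1\big)+\big(\tfrac54-1\big)=\tfrac{19}{12}\,.$$

If $B$ is the proportion of initial particles at the point $3$, then

$$\langle\mu_0^{{\rm e},N},1\otimes e^2\rangle-c\,\langle\mu_0^{{\rm e},N},1\otimes e\rangle^2=1+8B-\tfrac43\,(1+2B)^2=-\tfrac13\,(4B-1)^2\,.$$

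For odd $N$ this is negative, so the algorithm never resamples, and $\langle\gamma_1^N,1\rangle$ is the average of $N$ independent copies of $X^2$. Along odd $N$, the limiting relative variance is therefore $4/3$, which differs from $V_1$.

For this rule, the thresholds excluded in Example 2.1 are exactly those for which $\mathbb T$ fails to describe the resampling times of the algorithm.

**Proposition 5.2.** *In the setting of Theorem 4.1, with the rule of Example 2.1, the convergence (5) holds if and only if $c=1$ or $c\notin\{c_0,\cdots,c_{n-1}\}$.*

*Proof.* Sufficiency follows from Example 2.1 and Theorem 4.1. Conversely, suppose that (5) holds, hence also (6), and that $c_k=c>1$ for some $k<n$. Set

$$m=\langle\mu_k^{\rm e},1\otimes e\rangle\,,\qquad G(x,v)=v-m\,,\qquad F(x,v)=v^2-2\,c\,m\,v+c\,m^2\,,$$

so that $\langle\gamma_k^{\rm e},F\rangle=\langle\gamma_k^{\rm e},G\rangle=0$. Expanding the square shows that the algorithm resamples at time $k$ if and only if

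$$\langle\mu_k^{{\rm e},N},F\rangle\ge c\,\langle\mu_k^{{\rm e},N},G\rangle^2\,.\tag{8}$$

Since $k\in\mathbb T$, this event has probability tending to one. The centered Gaussian limit of $Z_k^N(F)$ is then nonnegative, hence zero. This forces $\Lambda(\gamma_k^{\rm e},F)=0$, so $F$ vanishes $\gamma_k^{\rm e}$-almost everywhere. Iterating (3), and dropping one indicator at each step, gives

$$\mathbb E\,[\,1_{A_0\cap\cdots\cap A_{k-1}}\,\langle\gamma_k^{{\rm e},N},|F|\rangle\,]\le\langle\gamma_k^{\rm e},|F|\rangle=0\,.$$

Thus $\langle\gamma_k^{{\rm e},N},F\rangle=0$ with probability tending to one. Multiplying (8) by $\Gamma_k^N$ then shows that $Z_k^N(G)=0$ with probability tending to one. This contradicts (6), because

$$\sigma_k^2(G)\ge\Lambda(\gamma_k^{\rm e},G)=\Gamma_k^2\,(c-1)\,m^2>0\,.\qquad∎$$
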